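# Robust Estimation for Perspective Inverse Problems: Independent Outliers, Arbitrary Geometry and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of $M$ parameters from $N$ noisy image points that depend on them through ratios of linear forms, as in structure from motion with known rotations. The errors are independent, and each exceeds a known level with probability at most $\eta$, which stays below $1/2$ by a known margin. Nothing is assumed about the scene or the visibility pattern, apart from bounds on the image size and on the ratio $\kappa$ of the largest to the smallest depth. We give a polynomial-time estimator that fits, within $O(1/\varepsilon)$ times the noise level, all but $(1+\varepsilon)\eta N+O(ML/\varepsilon)$ measurements in expectation, where $L$ is logarithmic. If the error laws are also within total variation $\zeta$ of a common symmetric law, exhaustive search attains a truncated quadratic reprojection risk of order $\mathcal E=\zeta^2+ML/N$. We attain $\min(\kappa\mathcal E,\sqrt{\mathcal E})$ in polynomial time. Under the Learning With Errors assumption, this rate is optimal up to $N^{o(1)}$ among polynomial-time estimators for general linear forms, when $M$, $\kappa$ and $\zeta$ are powers of $N$. The guarantees are informative when $N$ is large compared to $ML$.

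**Keywords** Structure from motion · Robust estimation · Exponential weights · Computational lower bounds

## 1 Introduction

Many reconstruction tasks share one feature: the image of a point is a ratio of linear functions of the unknowns, and the denominator is a positive depth. This makes the largest reprojection error quasiconvex, so that it can be minimized globally [17]. That criterion is ruined by a single false match. Criteria that resist false matches are sums of bounded losses, and they are no longer quasiconvex.

Dalalyan and Keriven [10] addressed this conflict with a linear program. They bounded its error under a condition of restricted isometry type, which involves the true parameter, and they asked for guarantees under conditions that can be checked. They also observed that nothing was known about the number of inliers lost by the outlier removal scheme of Sim and Hartley [26]. Both remarks lead to the same question: *how accurately can this inverse problem be solved in polynomial time when the geometry is arbitrary?*

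We study this question for independent errors, with accuracy measured in the images. The only geometric information used is a bound on the image size and a bound $\kappa$ on the depth ratio. There are four results.

- If the inliers are exact, we recover all but about $M$ of the true image points, up to a logarithmic factor, and we know which ones are recovered.
- If the inlier noise is merely bounded, and the tolerance is a constant multiple of the noise level, we discard little more than $\eta N$ measurements. The extra term is nearly linear in $M$.
- If the errors are $\zeta$-close to a common symmetric law, we attain the risk $\min(\kappa\mathcal E,\sqrt{\mathcal E})$, while exhaustive search attains $\mathcal E$.
- For general linear forms, this loss is unavoidable in polynomial time, up to $N^{o(1)}$, unless Learning With Errors is easy.

The first three hold for any outlier probability below one half. The last one shows that the depth ratio has a computational cost, although its statistical cost is only logarithmic.

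Our starting point is a suggestion of [10, Sect. 4.3], namely to divide each residual by an estimated depth. We do this one measurement at a time, inside a log-concave posterior. We then add a term, linear in the depth, which makes the expected loss of the true parameter nonpositive even when the estimated depth is wrong.

Section 2 states the problem and Section 3 explains how it is convexified. Section 4 defines the model and the procedures. The results are stated in Section 5 and compared with the literature in Section 6. Section 7 concludes, and Section 8 contains all the proofs.

## 2 The inverse problem

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm on $\mathbb R^2$. For $p=1,\dots,N$, with $N\ge2$, we are given $B_p\in\mathbb R^{2\times M}$ and $c_p\in\mathbb R^M$. We observe

$$x_p=f_p(\theta^*)+\xi_p,\qquad f_p(\theta)=\frac{B_p\theta}{c_p^\top\theta}.\tag{1}$$

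In translation estimation and triangulation, $p$ is a pair made of a camera $i$ and a point $j$ that it sees. The vector $\theta$ lists the translations $t_i$ and the points $X_j$, and $(B_p\theta,c_p^\top\theta)=K_i(R_iX_j+t_i)$. Homography estimation, resectioning and reconstruction from a reference plane also have the form (1), see [17].

We suppose throughout that, for known $\kappa\ge1$ and $D>0$, the parameter $\theta^*$ belongs to

$$\Theta=\{\theta:\ 1\le c_p^\top\theta\le\kappa,\ \ \|B_p\theta\|\le D\,c_p^\top\theta\ \text{ for all }p\}.$$

Thus the depths lie between $1$ and $\kappa$, and the true projections lie in images of half-width $D$.

*Remark 1 (Invisible directions)* We factor out the common kernel of all the $B_p$ and $c_p^\top$. Then $\Theta$ is a compact polytope of dimension at most $\min(M,3N)$. Volumes refer to its affine hull. We do not assume that $\theta^*$ is identifiable.

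## 3 From ratios to convex losses

Fix an index $p$ and a guess $\bar\theta\in\Theta$, which predicts the image point $s=f_p(\bar\theta)$. Define

$$w(\theta)=\frac{c_p^\top\theta}{c_p^\top\bar\theta},\qquad z(\theta)=\frac{B_p\theta-s\,c_p^\top\theta}{c_p^\top\bar\theta}=w(\theta)\,(f_p(\theta)-s).\tag{2}$$

Both maps are linear. On $\Theta$ they satisfy $1/\kappa\le w\le\kappa$ and $\|z\|\le2\kappa D$. We denote the residual and the prediction error by

$$r=s-x_p,\qquad \Delta=s-f_p(\theta^*),$$

so that $r=\Delta-\xi_p$ and $z(\theta^*)=-w(\theta^*)\Delta$.

Our losses are convex and positively homogeneous in $(w,z)$. At $\theta^*$, such a loss equals $w(\theta^*)$ times a quantity measured in the image. The sign of its expectation therefore does not depend on the unknown depth. Moreover, if $\bar\theta$ is the mean of a log-concave law on $\Theta$, then $w$ is positive and has mean one under that law. Its fluctuations are then of order at most one, however large $\kappa$ is.

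## 4 Robust estimation by exponential weighting

### 4.1 The statistical model

**Assumption A.** The errors $\xi_p$ are independent and $\mathbf P(\|\xi_p\|>\sigma)\le\eta\le(1-\gamma)/2$ for every $p$. The numbers $\sigma\in(0,D]$ and $\gamma\in(0,1]$ are known.

A measurement is an inlier if $\|\xi_p\|\le\sigma$, and an outlier otherwise. The law of $\xi_p$ may depend on $p$ and on $\theta^*$, and $\eta$ need not be known. To obtain errors below the noise level we use a second assumption.

**Assumption B.** There is a law $\nu$, invariant under $y\mapsto-y$, such that the law of each $\xi_p$ is within total variation distance $\zeta$ of $\nu$.

The law $\nu$ is unknown and need not have moments. Identically distributed symmetric errors give $\zeta=0$, even when they include outliers. Replacing each measurement by an arbitrary value with probability $\zeta$ is also covered. We set

$$L=\log(2N\kappa D/\sigma),\qquad \mathcal E=\zeta^2+ML/N .$$

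### 4.2 A sequence of log-concave posteriors

In the procedures and their analysis, we choose the unit of length in the images so that $\sigma=\gamma/8$. Let $c_0\ge1$ be the universal constant in (8) below, and put $\alpha_0=\gamma^2/(2^{14}c_0^2)$.

Draw a uniformly random ordering $p_1,\dots,p_N$ of the measurements. Let $\mu_1$ be the uniform law on $\Theta$. For $t=1,2,\dots$, proceed as follows.

**Step 1:** Let $\theta_t$ be the mean of $\mu_t$. Form $s,w,z,r$ with $\bar\theta=\theta_t$ and $p=p_t$. Compute $\tau_\ell=\int|z_\ell|\,d\mu_t$ for $\ell=1,2$, and set $\tau=\max(\tau_1,\tau_2)$.

**Step 2:** If $\tau>1$, call the round *coarse*. Choose $\ell$ with $\tau_\ell=\tau$ and set

$$\varphi_t=\frac{\gamma}{100c_0^2\,\tau}\Big(\operatorname{sign}(r_\ell)\,z_\ell+\gamma|z_\ell|-2\sigma w\Big).\tag{3}$$

Otherwise call the round *fine*, and take the loss $\varphi_t$ from Section 4.3.

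**Step 3:** Set $d\mu_{t+1}\propto e^{-\varphi_t}d\mu_t$.

All the losses are convex, so every $\mu_t$ is log-concave.

### 4.3 Three procedures

Let $T=\lceil N/2\rceil$.

**Procedure I** runs $N$ rounds, with $\varphi_t=0$ in fine rounds. It returns the set $J$ of indices treated in fine rounds and the predictions $s_p$ made for them.

**Procedure II** uses a number $\varepsilon\in(0,1]$ and a *score with constant* $b\ge1$. By this we mean a pair of maps $\rho:\mathbb R^2\to[0,1]$ and $\psi:\mathbb R^2\to\mathbb R^2$ such that

$$|\rho(r)-\rho(r')|\le b\|r-r'\|,\qquad \|\psi(r)\|_1\le b\sqrt{\rho(r)}.$$

For each $\lambda\in\{0,1/N,\dots,1\}$ it runs $T$ rounds, with the fine loss

$$\varphi_t=\frac{\alpha_0\varepsilon}{b^2}\Big((\rho(r)-\lambda)\,w+\langle\psi(r),z\rangle\Big).\tag{4}$$

Among all the points $\theta_t$ obtained, it returns one that minimizes

$$Q(\theta)=\frac1N\sum_p\rho(f_p(\theta)-x_p).$$

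**Procedure III** uses $\zeta$ and Huber's function $H$, equal to $|y|^2/2$ for $|y|\le1$ and to $|y|-1/2$ otherwise. Its gradient is $\psi_0(y)=y/\max(1,|y|)$. The procedure runs $T$ rounds, with the fine loss

$$\varphi_t=\alpha_0\Big(\langle\psi_0(r),z\rangle+\tfrac1{16}\,wH(z/w)-4\zeta^2w\Big).\tag{5}$$

It returns $\theta_t$ for a uniformly random $t\le T$.

*Remark 2 (Running time)* The integrals of Step 1 are approximated by sampling. Section 8.1 shows that this takes a number of arithmetic operations polynomial in the length of the input. The theorems apply to the procedures implemented in this way.

## 5 Accuracy of estimation

We write $C$ for universal constants and $C_\gamma$ for constants depending only on $\gamma$. Expectations are over the errors and the randomness of the procedure.

### 5.1 The noise free case

**Theorem 1** *Let the errors be independent with $\mathbf P(\xi_p\ne0)\le(1-\gamma)/2$, and let $\omega\in(0,D]$ and $\delta\in(0,1)$. For a suitable $\sigma$, Procedure I runs in time polynomial in the input length and $1/\delta$, and*

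$$\mathbf E\,(N-|J|)\le C_\gamma M\log\frac{2N\kappa D}{\omega\delta}.$$

*With probability at least $1-\delta$, we have $\|s_p-f_p(\theta^*)\|\le\omega$ for all $p\in J$.*

The conclusion applies to the outliers in $J$ as well: their true positions are restored.

*Remark 3 (A computable certificate)* With probability at least $1-\delta$, the parameter $\theta^*$ lies in the cone defined by $\|B_p\theta-s_pc_p^\top\theta\|\le\omega\,c_p^\top\theta$ for $p\in J$. Once the scale and the origin are fixed, linear programming over this cone gives simultaneous confidence intervals for all cameras and points.

### 5.2 The noisy case

Let $W_K(\theta)$ be the number of indices with $\|x_p-f_p(\theta)\|>K\sigma$. These are the measurements discarded at tolerance $K\sigma$.

**Theorem 2** *Let Assumption A hold and let $\varepsilon\in(0,1]$. Each of the following bounds is attained by Procedure II, with a tuning that depends only on $\varepsilon$, $\sigma$ and $\gamma$.*

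*(a) For $K=1+\varepsilon$:* $\quad\mathbf E\,W_K(\hat\theta)\le 5\eta N/\varepsilon+C_\gamma ML/\varepsilon^2$.

*(b) For $K=1+6/(\gamma\varepsilon)$:* $\quad\mathbf E\,W_K(\hat\theta)\le(1+\varepsilon)\eta N+C_\gamma ML/\varepsilon$.

The true parameter itself may leave $\eta N$ measurements unexplained on average. Part (b) nearly matches this count, for every geometry and arbitrary outlier values.

We next compare the reconstruction with the true image points, through the truncated quadratic error

$$R(\theta)=\frac1N\sum_{p=1}^N\min\Big(1,\frac{|f_p(\theta)-f_p(\theta^*)|^2}{\sigma^2}\Big).$$

The following bound serves as a benchmark.

**Proposition 1** *Under Assumptions A and B, there is an estimator, computed by exhaustive search, with $\mathbf E\,R(\hat\theta)\le C_\gamma\mathcal E$.*

**Theorem 3** *Let Assumptions A and B hold.*

*(a) Procedure II, tuned without knowledge of $\eta$, $\zeta$ or $\nu$, satisfies $\mathbf E\,R(\hat\theta)\le C_\gamma\sqrt{\mathcal E}$.*

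*(b) Procedure III satisfies $\mathbf E\,R(\hat\theta)\le C_\gamma\kappa\mathcal E$.*

*Hence, for known $\zeta$, the risk $C_\gamma\min(\kappa\mathcal E,\sqrt{\mathcal E})$ is attained in polynomial time.*

### 5.3 Optimality among polynomial-time estimators

We use the Learning With Errors assumption in its normal form. It is known to follow from the quantum hardness of approximating worst-case lattice problems within polynomial factors [25, 1].

**Assumption LWE.** Fix any integer $k\ge2$, and let $q$ be the least prime above $n^k$. Let $\chi$ be the law of an $\mathcal N(0,n)$ variable rounded to the nearest integer, and draw $\mathbf s\sim\chi^n$. Consider independent samples $(a,\,a^\top\mathbf s+\epsilon\bmod q)$, with $a$ uniform in $\mathbb Z_q^n$ and $\epsilon\sim\chi$. No randomized algorithm running in time polynomial in $n$ distinguishes them from uniform samples with both error probabilities tending to zero.

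**Theorem 4** *Fix $a_1\in(0,1)$, $a_2>0$, $a_3\in(0,\infty]$ and $\delta>0$. Let*

$$M=\lceil N^{a_1}\rceil,\qquad\kappa=N^{a_2},\qquad\zeta=N^{-a_3},\qquad D=\sigma=2,\qquad\gamma=1/2,$$

*and let $\nu$ be the standard Gaussian law. Under Assumption LWE, no randomized polynomial-time estimator satisfies*

$$\mathbf E\,R(\hat\theta)\le N^{-\delta}\min(\kappa\mathcal E,\sqrt{\mathcal E})\tag{6}$$

*for all large $N$ and all problems (1) with these parameters that obey Assumptions A and B.*

Theorems 3 and 4 determine, under Assumption LWE, the exponent of the best polynomial-time risk for all $(a_1,a_2,a_3)$. The price of polynomial time, relative to Proposition 1, is the factor $\min(\kappa,\mathcal E^{-1/2})$. For example, when $\kappa\ge1/\zeta$ and $ML/N\le\zeta^2$, contamination costs at most $\zeta^2$ with unlimited computation and $\zeta^{1+o(1)}$ in polynomial time.

### 5.4 Discussion on assumptions

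No condition is placed on parallax, on general position or on the visibility graph. The bounds $\kappa$ and $D$ enter the upper bounds only through a logarithm, except in Theorem 3(b). Very conservative values can therefore be used.

Independence allows coherent outliers. In Theorems 1 and 2, an adversary may prepare a false value for every measurement, for instance from a second scene, after which independent coins decide which false values are used. The adversary may not choose the corrupted indices.

The results have three further restrictions.

- They require $N\gg ML$. In structure from motion, a point must be seen on average in more than logarithmically many views.
- Theorems 2 and 3 control image errors. Passing to errors in space requires information on the geometry.
- The hard instances of Theorem 4 use general matrices $B_p$ and $c_p$, which is also the generality of the theorems of [10]. We do not claim that they arise from cameras in three dimensions.

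## 6 Relation to previous work

For the general problem (1), the closest results are those of [10] and the removal schemes of [26] and [24]. Each cycle of these schemes deletes a set of measurements that contains at least one outlier. That set may have about $M$ elements, so the guarantee allows about $M$ inliers to be lost per outlier. It is void once $\eta$ exceeds $1/M$. Theorem 2(b) replaces this factor by $1+\varepsilon$, at the price of independence, a larger tolerance and an additive term. The procedure of Ke and Kanade [20] pursues a closely related criterion without such a bound. For worst-case data, maximizing consensus is NP-hard and admits no approximation scheme unless P = NP [8].

For camera location, exact recovery has been proved under structural hypotheses. Hand, Lee and Voroninski [15] treat cameras and points jointly, and verify their conditions for Gaussian positions, random graphs and large ambient dimension. For directions between cameras, [21, 22, 5] use random models or conditions on the triangles of the view graph. Several of these results allow adversarially placed outliers and recover the positions themselves, so ours do not contain them. They do not cover arbitrary geometry and visibility.

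When the denominators are known, (1) is a linear regression. Randomly placed outliers were handled for polynomials in [19], and for arbitrary designs by Chen, Koehler, Moitra and Yau [7]. The latter allow a stronger adversary and obtain a contamination term close to $\zeta^2$ for the untruncated risk. Theorem 4 shows that, under Assumption LWE, this term does not survive unknown denominators.

Several ingredients come from elsewhere. Exponential weighting over a convex set goes back to Cover [9]. The homothety argument of Lemma 2 is that of Blum and Kalai [3], and implementation by sampling appears in [18]. The first two terms of (3) form the leaky ReLU loss used for classification under Massart noise [11]. Reweighting that loss by the current predictor is an idea of [6]. The term $-\lambda w$ is related to Dinkelbach's method in fractional programming [13]. Our reduction lifts LWE samples to continuous ones, in the spirit of [14], and randomizes their period, as Diakonikolas, Kane, Manurangsi and Ren [12] do for Massart halfspaces.

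## 7 Conclusion

With independent errors and enough redundancy, the inverse problem (1) can be solved robustly in polynomial time for every geometry. Under Assumption LWE, the best polynomial-time rate for this class is $\min(\kappa\mathcal E,\sqrt{\mathcal E})$, up to $N^{o(1)}$.

Our procedures rely on general log-concave samplers. Their running time is a polynomial of high degree, and we report no experiments. It remains open whether short tracks can be treated at a cost depending only on the number of cameras. It is also open whether three-dimensional structure from motion escapes the lower bound.

## 8 Proofs

In Sections 8.1–8.4 we use the normalization $\sigma=\gamma/8$. We write $\mu(g)=\int g\,d\mu$. The symbol $\mathbf E_t$ denotes expectation over $\xi_{p_t}$, given the ordering, the earlier errors and the auxiliary randomness. The bounds following (2) show that every loss satisfies

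$$|\varphi_t|\le\kappa D/\sigma=e^L/(2N)\quad\text{on }\Theta.\tag{7}$$

### 8.1 Auxiliary results

For a law $\mu$, let $\|g\|_\mu=\inf\{a>0:\mu(e^{|g|/a})\le2\}$. This is a norm, and it is monotone in $|g|$. Borell's lemma [4] gives a universal $c_0\ge1$ such that

$$\|g\|_\mu\le c_0\,\mu(|g|)\quad\text{for every log-concave }\mu\text{ and linear }g.\tag{8}$$

**Implementation.** Put $\iota=\gamma/(16N)$ and $\tau^+=\max(1,\tau)$. The analysis only needs a point $\theta_t\in\Theta$, chosen before $p_t$ is revealed, and numbers $\tau_\ell$ for each index $p$, such that

$$|\mu_t(w)-1|\le\iota,\qquad|\mu_t(z_\ell)|\le\iota\tau^+,\qquad\big|\mu_t(|z_\ell|)-\tau_\ell\big|\le\iota\tau^+.\tag{9}$$

By (8), these inequalities imply

$$\|w\|_{\mu_t}\le2c_0,\qquad\|z_\ell\|_{\mu_t}\le2c_0\tau^+.\tag{10}$$

We use the following sampling result [2, 23]. Let a convex body be given by a membership oracle, together with inner and outer balls of radii $r_0$ and $r_1$. Let $\Phi$ be a computable convex function with oscillation at most $A$ on it. Then the law proportional to $e^{-\Phi}$ can be sampled within total variation $\delta'$, in time polynomial in the dimension, $A$, $\log(r_1/r_0)$ and $1/\delta'$.

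For $\Phi=\sum_{i<t}\varphi_i$, find $\theta^\circ$ with $\Phi(\theta^\circ)\le\min_\Theta\Phi+1$ by the ellipsoid method. By convexity and (7), we have $\Phi\le\Phi(\theta^\circ)+1$ on $\theta^\circ+e^{-L}(\Theta-\theta^\circ)$. For $A\ge1$, the set $\{\Phi\le\Phi(\theta^\circ)+A\}$ thus contains a known ball whose radius has polynomial bit length. Its complement has $\mu_t$-mass at most $e^{ML+1-A}$. Hence $\mu_t$ can be sampled in polynomial time.

Take for $\theta_t$ the average of $n_0$ samples. Markov's inequality in the norm defined by the covariance of $\mu_t$ shows that, outside an event of probability $M/(n_0\iota'^2)$, every linear $g$ satisfies

$$|g(\theta_t)-\mu_t(g)|\le\iota'\sqrt{\operatorname{Var}_{\mu_t}g}\le2c_0\iota'\mu_t(|g|).$$

A second batch estimates all the $\mu_t(|z_\ell|)$ with small relative error, by Chebyshev's inequality. Since $w(\theta_t)=1$ and $z(\theta_t)=0$, polynomially many samples ensure (9) in all rounds, with any prescribed inverse-polynomial failure probability.

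We analyze the version in which values violating (9) are replaced by exact ones. It differs from the implemented version with probability at most $1/N$, and also at most $\delta/2$ in Theorem 1. This changes expected counts by at most $1$ and risks by at most $1/N$.

**Lemma 1** *If $\|\varphi\|_\mu\le a\le1$, then $-\log\mu(e^{-\varphi})\ge\mu(\varphi)-a^2$.*

*Proof* Comparing power series gives $e^{-x}\le1-x+a^2(e^{|x|/a}-1)$. Integrate, and use $\log(1+y)\le y$. □

Define $\Theta'=\theta^*+e^{-L}(\Theta-\theta^*)$ and

$$m_t=-\log\mu_t(e^{-\varphi_t}),\qquad Y_t=ML+1+\sum_{i\le t}\big(\varphi_i(\theta^*)-m_i\big).$$

**Lemma 2** *We have $\mu_{t+1}(\Theta')\ge e^{-Y_t}$. In particular, $Y_t\ge0$.*

*Proof* The density of $\mu_{t+1}$ with respect to $\mu_1$ is $\exp\sum_{i\le t}(m_i-\varphi_i)$. By convexity and (7), $\sum_{i\le t}\varphi_i\le\sum_{i\le t}\varphi_i(\theta^*)+1$ on $\Theta'$. Finally, $\mu_1(\Theta')\ge e^{-ML}$. □

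**Lemma 3** *Under Assumption A, every coarse round satisfies $\mathbf E_t\varphi_t(\theta^*)\le0$ and $m_t\ge\alpha_0$.*

*Proof* Let $a=\gamma/(100c_0^2)$. Then

$$\varphi_t(\theta^*)=\frac{a\,w(\theta^*)}{\tau}\big(-\operatorname{sign}(r_\ell)\Delta_\ell+\gamma|\Delta_\ell|-2\sigma\big).$$

If $|\Delta_\ell|\le\sigma$, this is nonpositive. Otherwise $r_\ell$ has the sign of $\Delta_\ell$ whenever the measurement is an inlier. Then $\mathbf E_t[\operatorname{sign}(r_\ell)\Delta_\ell]\ge\gamma|\Delta_\ell|$, which proves the first claim.

Since $2\sigma/\tau\le\gamma/4$, relations (9) and (10) give

$$\mu_t(\varphi_t)\ge a\big(-\iota+\gamma(1-\iota)-\tfrac\gamma4(1+\iota)\big)\ge\tfrac12a\gamma,\qquad\|\varphi_t\|_{\mu_t}\le5c_0a.$$

Lemma 1 yields $m_t\ge a\gamma/4\ge\alpha_0$. □

**Lemma 4** *For $b\ge1$, there is a deterministic set $\mathcal N_b\subset\Theta$ with $\log|\mathcal N_b|\le2bML$, such that each $\theta\in\Theta$ has a point $\theta'\in\mathcal N_b$ with $\max_p\|f_p(\theta)-f_p(\theta')\|\le1/(bN)$.*

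*Proof* In the norm $\max_p\max(|c_p^\top\theta|,\|B_p\theta\|/D)$, the set $\Theta$ lies in the ball of radius $\kappa$. The identity

$$f_p(\theta)-f_p(\theta')=\frac{B_p(\theta-\theta')-f_p(\theta')\,c_p^\top(\theta-\theta')}{c_p^\top\theta}$$

shows that $f_p$ is $2D$-Lipschitz on $\Theta$. A maximal $1/(2bND)$-separated subset has at most $(1+4bN\kappa D)^M\le(2be^L)^M$ points. □

**Lemma 5** *Let $\rho:\mathbb R^2\to[0,1]$ be $b$-Lipschitz, and let $y_1,\dots,y_N$ be functions of the data and of $\theta^*$. Put $g_p(\theta)=\rho(f_p(\theta)-y_p)$ and $\bar g=N^{-1}\sum_pg_p$. For $t\le T$ and $0<\epsilon<1$,*

$$(1-\epsilon)\,\mathbf E\,\bar g(\theta_t)\le\mathbf E\,g_{p_t}(\theta_t)+\frac{6bML}{\epsilon N}.$$

*Proof* Condition on the data. The set $U=\{p_t,\dots,p_N\}$ is a uniform subset of size $n\ge N/2$. Let $g_U$ be the average of the $g_p$ over $U$. Given $U$ and $\theta_t$, the index $p_t$ is uniform in $U$, so $\mathbf E\,g_{p_t}(\theta_t)=\mathbf E\,g_U(\theta_t)$.

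Exponential moments for sampling without replacement are at most those for sampling with replacement [16, Theorem 4]. For fixed $\theta$, this gives

$$\mathbf E\,e^{-\epsilon ng_U(\theta)}\le\big(1-(1-e^{-\epsilon})\bar g(\theta)\big)^n\le e^{-\epsilon n(1-\epsilon)\bar g(\theta)}.$$

By Jensen's inequality, $\mathbf E\max_{\mathcal N_b}[(1-\epsilon)\bar g-g_U]\le\log|\mathcal N_b|/(\epsilon n)$. Passing from $\mathcal N_b$ to $\Theta$ costs at most $2/N$. □

### 8.2 Proof of Theorem 1

Assumption A holds for every $\sigma\in(0,D]$. In Procedure I, fine rounds leave $Y_t$ unchanged. By Lemmas 2 and 3, $(Y_t)$ is a nonnegative supermartingale, and its conditional mean drops by at least $\alpha_0$ in each coarse round. Hence

$$\mathbf E(N-|J|)\le(ML+1)/\alpha_0.$$

By the maximal inequality, with probability at least $1-\delta/2$ all the $Y_t$ are at most $y=2(ML+1)/\delta$. Consider a fine round on this event. By (10) and Lemma 2,

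$$\mu_t\{|z_\ell|>2c_0(y+1)\}\le2e^{-y-1}<\mu_t(\Theta').$$

So some point of $\Theta'$ has $|z_\ell|\le2c_0(y+1)$. The oscillation of $z_\ell$ on $\Theta'$ is at most $4\kappa De^{-L}\le1$. Since $w(\theta^*)\ge1/\kappa$, we obtain

$$\|\Delta\|\le\kappa\big(2c_0(y+1)+1\big)\le C_\gamma\kappa ML\sigma/\delta.$$

This last bound does not depend on the unit of length. We may assume $M\le3N$. Choose $\sigma=D/X^2$, where $X=C'_\gamma N\kappa D/(\omega\delta)$. Then $L\le3\log X$, and the bound is at most $\omega$ when $C'_\gamma$ is large enough. □

### 8.3 Proof of Theorem 2

The next lemma reduces the analysis of Procedure II to an inequality about a single image point.

**Lemma 6** *Let Assumption A hold. Suppose that a score and a number $\lambda_0\ge0$ satisfy*

$$\mathbf E\big[\rho(\Delta-\xi_p)-\langle\psi(\Delta-\xi_p),\Delta\rangle\big]\le\lambda_0\quad\text{for all }p\text{ and all }\Delta\in\mathbb R^2.\tag{11}$$

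*Then Procedure II satisfies $\mathbf E\,Q(\hat\theta)\le(1+\varepsilon)\lambda_0+C_\gamma b^2ML/(\varepsilon N)$.*

*Proof* We may assume $\lambda_0\le1$. Consider the run with $\lambda_0\le\lambda<\lambda_0+1/N$. Put $\alpha=\alpha_0\varepsilon/b^2$ and $\epsilon=\varepsilon/8$, and let $\rho_t$ be the value of $\rho(r)$ in round $t$. In a fine round,

$$\varphi_t(\theta^*)=\alpha\,w(\theta^*)\big(\rho_t-\langle\psi(r),\Delta\rangle-\lambda\big),$$

so $\mathbf E_t\varphi_t(\theta^*)\le0$ by (11). Together with Lemmas 2 and 3, this gives $\mathbf E\sum_{t\le T}m_t\le ML+1$.

Next, $|\rho_t-\lambda|+\|\psi(r)\|_1\le\lambda+2b\sqrt{\rho_t}$. In a fine round, (9) and (10) therefore give

$$\mu_t(\varphi_t)\ge\alpha(\rho_t-\lambda)-\tfrac1N,\qquad\|\varphi_t\|_{\mu_t}^2\le32c_0^2b^2\alpha^2(\lambda+\rho_t)\le\alpha\epsilon(\lambda+\rho_t)\le1.$$

By Lemma 1,

$$m_t\ge\alpha\big((1-\epsilon)\rho_t-(1+\epsilon)\lambda\big)-1/N.$$

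This also holds in coarse rounds, where $m_t\ge\alpha_0\ge\alpha$. Summing over $t$, we get

$$\frac{1-\epsilon}T\sum_{t\le T}\mathbf E\rho_t\le(1+\epsilon)\lambda+\frac{ML+2}{\alpha T}.$$

Apply Lemma 5 with $y_p=x_p$. The claim follows from $Q(\hat\theta)\le Q(\theta_t)$ and $(1+\epsilon)/(1-\epsilon)^2\le1+\varepsilon$. □

We now construct the scores. Write $u=\|r\|/\sigma$, $d=\|\Delta\|/\sigma$ and

$$j_K(u)=\min\Big(1,\frac{(u-1)_+}{K-1}\Big).$$

Let $e(r)$ be a signed coordinate vector with $\langle e(r),r\rangle=\|r\|$. For $1<K_0\le K$ and $\beta\ge1/(K-1)$, take

$$\rho(r)=j_{K_0}(u)\,j_K(u),\qquad\psi(r)=\frac\beta\sigma\,j_{K_0}(u)\,e(r).$$

Then $W_K\le NQ$. Let $I$ be the random variable inside the expectation in (11). We always have $I\le1+\beta d$. For an inlier, $\langle e(r),\Delta\rangle\ge\sigma(u-1)$ and $u\ge d-1$, so that

$$I\le j_{K_0}(u)\big(j_K(u)-\beta(u-1)\big)\le0.\tag{12}$$

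*Part (a).* Take $K_0=K=1+\varepsilon$ and $\beta=1/\varepsilon$. This is a score with constant $b=16/(\gamma\varepsilon)$. Put $\lambda_0=\eta(1+\beta(K+1))$, which is at most $4\eta/\varepsilon$.

If $d\le K+1$, then $\mathbf EI\le\lambda_0$. If $d>K+1$, inliers have $u>K$, and (12) gives $I\le-\beta(d-K-1)$. In that case

$$\mathbf EI\le\lambda_0-(1-2\eta)\beta(d-K-1)\le\lambda_0.$$

Apply Lemma 6 with $1/4$ in place of $\varepsilon$.

*Part (b).* Take $K_0=2$ and $\beta=\varepsilon/6$, so that $1/(K-1)=\gamma\beta$. Since $\rho\ge j_2^2/(K-1)$, this is a score with constant $b=16/\gamma^2$. Put $\lambda_0=\eta(1+3\beta)$.

If $d\le3$, then $\mathbf EI\le\lambda_0$. If $d>3$, inliers have $u>2$, and (12) gives $I\le-(1-\gamma)\beta(u-1)\le-2\eta\beta(d-2)$. Inliers have probability at least $1/2$, so

$$\mathbf EI\le\eta(1+\beta d)-\eta\beta(d-2)\le\lambda_0.$$

Apply Lemma 6 with $\varepsilon/3$ in place of $\varepsilon$, and use $(1+\varepsilon/3)(1+\varepsilon/2)\le1+\varepsilon$. □

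### 8.4 Proofs of Theorem 3 and Proposition 1

Since $R\le1$, we may assume $\zeta\le\gamma/16$ and $ML\le N$. In this subsection $\rho(y)=1-e^{-|y|^2/2}$. We have

$$\tfrac13\min(1,|y|^2)\le\rho(y)\le2H(y),\qquad H(y)\le\min(|y|^2,|y|).\tag{13}$$

It therefore suffices to bound $R_0(\theta)=N^{-1}\sum_p\rho(f_p(\theta)-f_p(\theta^*))$, because $R\le3R_0/\sigma^2$. Note that inliers satisfy $|\xi_p|^2\le\gamma^2/32$.

**Lemma 7** *For all $p$ and $\Delta$, we have $|\mathbf E\psi_0(\xi_p)|\le2\zeta$ and*

$$\langle\mathbf E\psi_0(\Delta-\xi_p),\Delta\rangle\ge\tfrac18\min(|\Delta|^2,|\Delta|)-4\zeta^2.$$

*Proof* The first claim holds because $\psi_0$ is odd and bounded by one.

Put $k=\min(|\Delta|^2,|\Delta|/2)$. The function $x\mapsto\langle\psi_0(x\Delta-\xi_p),\Delta\rangle$ is nondecreasing on $[0,1]$. If $|\xi_p|\le1/2$, it increases by at least $k$, since $\psi_0$ is the identity on the unit disc. This event has probability at least $1/2$, so the left-hand side is at least $k/2-2\zeta|\Delta|$.

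Finally, $2\zeta|\Delta|\le k/4+4\zeta^2$. For $|\Delta|\le1/2$ this is the inequality of arithmetic and geometric means. For $|\Delta|>1/2$ it follows from $\zeta\le1/16$. □

**Lemma 8** *The function $\bar\rho(\Delta)=\int\rho(\Delta-y)\,\nu(dy)$ satisfies*

$$\tfrac\gamma2\rho(\Delta)\le\bar\rho(\Delta)-\bar\rho(0)\le\rho(\Delta).$$

*Proof* By symmetry, $\bar\rho(\Delta)-\bar\rho(0)=\int S\,d\nu$, where $S(y)=\frac12\rho(y+\Delta)+\frac12\rho(y-\Delta)-\rho(y)$. If $G$ is a standard Gaussian vector, then

$$S(y)=\mathbf E\big[\cos\langle G,y\rangle\,(1-\cos\langle G,\Delta\rangle)\big].$$

Hence $|S|\le\rho(\Delta)$. For $|y|\le1$, the bound $\cosh x\le e^{x^2/2}$ and the concavity of $1-e^{-x}$ give

$$S(y)=e^{-|y|^2/2}\big(1-e^{-|\Delta|^2/2}\cosh\langle y,\Delta\rangle\big)\ge e^{-|y|^2/2}(1-|y|^2)\rho(\Delta).$$

So $S\ge(1-\gamma/16)\rho(\Delta)$ on $\{\|y\|\le\sigma\}$, a set of $\nu$-measure at least $1-\eta-\zeta$. It follows that $\int S\,d\nu\ge(\gamma-2\zeta-\gamma/16)\rho(\Delta)\ge\gamma\rho(\Delta)/2$. □

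*Proof of Theorem 3(a)* The pair $(\rho,16\psi_0)$ is a score with constant $40$. Lemmas 7 and 8, with (13), give

$$\mathbf E\rho(\Delta-\xi_p)\le\bar\rho(0)+\rho(\Delta)+\zeta,\qquad16\langle\mathbf E\psi_0(\Delta-\xi_p),\Delta\rangle\ge\rho(\Delta)-4\zeta.$$

Thus (11) holds with $\lambda_0=\bar\rho(0)+5\zeta$. Lemma 6 with $\varepsilon=\sqrt{ML/N}$ yields

$$\mathbf E\,Q(\hat\theta)\le\bar\rho(0)+5\zeta+C_\gamma\sqrt{ML/N}.$$

For fixed $\theta$, let $\bar Q(\theta)=\mathbf E\,Q(\theta)$. Hoeffding's inequality on $\mathcal N_{40}$ gives $\mathbf E\sup_\Theta(\bar Q-Q)\le C\sqrt{ML/N}$. By Lemma 8, $\bar Q(\theta)\ge\bar\rho(0)-\zeta+\gamma R_0(\theta)/2$. Combining the three bounds, we obtain $\mathbf E\,R_0(\hat\theta)\le C_\gamma(\zeta+\sqrt{ML/N})$. □

*Proof of Theorem 3(b)* Consider a fine round. By Lemma 7 and (13),

$$\mathbf E_t\varphi_t(\theta^*)\le-\frac{\alpha_0}{16}\,w(\theta^*)H(\Delta)\le-\frac{\alpha_0}{32\kappa}\rho(\Delta).$$

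Let $v=\mu_t(|z|)$. By (9), $v\le4$ and $1/2\le\mu_t(w)\le2$. Regard $H$ as a function of the radius. The map $(w,x)\mapsto wH(x/w)$ is convex, and $H(x)\ge x^2/16$ on $[0,8]$. Jensen's inequality gives $\mu_t(wH(z/w))\ge v^2/32$. Therefore

$$\mu_t(\varphi_t)\ge\alpha_0\big(v^2/512-8\zeta^2\big)-1/N.$$

Since $|\varphi_t|\le\alpha_0(2|z|+4\zeta^2w)$, relations (8) and (10) give

$$\|\varphi_t\|_{\mu_t}^2\le\alpha_0^2c_0^2(4v+8\zeta^2)^2\le\alpha_0\big(v^2/512+\zeta^2\big)\le1.$$

By Lemma 1, $m_t\ge-9\alpha_0\zeta^2-1/N$. Consequently

$$\mathbf E_t(Y_t-Y_{t-1})\le-\frac{\alpha_0}{32\kappa}\rho(\Delta)+9\alpha_0\zeta^2+\frac1N.$$

By Lemma 3, this also holds in coarse rounds. Since $Y_T\ge0$, the average of $\mathbf E\rho(\Delta)$ over the $T$ rounds is at most $C_\gamma\kappa\mathcal E$. Lemma 5, with $y_p=f_p(\theta^*)$ and $\epsilon=1/2$, completes the proof. □

*Proof of Proposition 1* For $\theta,\theta'\in\Theta$, put $d_p=\psi_0(f_p(\theta)-f_p(\theta'))$ and

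$$V(\theta,\theta')=\sum_p\Big(\langle\psi_0(f_p(\theta)-x_p),d_p\rangle-\tfrac1{16}|d_p|^2\Big).$$

Let $\hat\theta$ minimize $\max_{\theta'\in\mathcal N_1}V(\theta,\theta')$ over $\theta\in\mathcal N_1$. Moving either argument to its approximation in $\mathcal N_1$ changes $V$ by at most $C$. Hence $V(\hat\theta,\theta^*)\le\max_{\mathcal N_1}V(\theta^*,\cdot)+C$.

Let $Z$ be the maximum of $|V-\mathbf EV|-\sum_p|d_p|^2/32$ over pairs of points of $\mathcal N_1\cup\{\theta^*\}$. Hoeffding's lemma gives $\mathbf E\,e^{\pm(V-\mathbf EV)/16}\le e^{\sum_p|d_p|^2/512}$, so $\mathbf EZ\le CML$.

Use the first claim of Lemma 7, and then its second claim divided by $\max(1,|\Delta|)$. We get, for $\theta'\in\mathcal N_1$,

$$V(\theta^*,\theta')\le\sum_p\big(2\zeta|d_p|-\tfrac1{32}|d_p|^2\big)+Z\le32\zeta^2N+Z,$$

$$V(\hat\theta,\theta^*)\ge\tfrac1{32}\sum_p\min\big(1,|f_p(\hat\theta)-f_p(\theta^*)|^2\big)-4\zeta^2N-Z.$$

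Taking expectations proves the claim. □

### 8.5 Proof of Theorem 4

The notation introduced here is local, and $\sigma=2$. Real numbers are truncated to polynomially many digits, which changes the probabilities below by $o(1)$. Suppose that an estimator satisfies (6). Put

$$v=\min\Big(a_3,\frac{1-a_1}2\Big),\qquad j=\min(a_2,v),\qquad n=\big\lceil N^{\min(a_1,j,\delta)/20}\big\rceil,$$

$$h^2=2n^4N^{-j},\qquad A=N^{j-v}n^{-9}\le1,\qquad F(u)=\frac1{1+|u|^2/h^2}\quad(u\in\mathbb C).$$

The right-hand side of (6) is $N^{j-2v-\delta+o(1)}$, and $nh$ is at most a negative power of $N$. Fix the exponent in Assumption LWE so that $q\ge N^5$. Since $N$ is polynomial in $n$, all secret coordinates and LWE errors used below are at most $n$ in absolute value with probability $1-o(1)$. We disregard the opposite event.

The hidden projections will be $AF(u)$, where $u$ is linear in the secret. LWE samples reveal $u$ modulo a random planar lattice, and this is enough to simulate the measurements.

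*Step 1: one measurement.* Draw $\Lambda$ uniformly from the annulus $\{n\le|\Lambda|\le2n\}\subset\mathbb C$. Take two samples $(a,b)$ and $(a',b')$, and draw $d$ uniformly from $([0,1)+\mathrm i[0,1))^n$. Then $(a+\mathrm ia'+d)/q$ is uniform on $(\mathbb C/\mathbb Z[\mathrm i])^n$.

Lift each coordinate to a cell of $\mathbb Z[\mathrm i]$, chosen uniformly among the cells that meet the disc of radius $|\Lambda|$. Call the result $X$. Accept it if all its coordinates lie in that disc. Otherwise repeat with new samples and the same $\Lambda$. The acceptance probability is at least $(1+2/n)^{-2n}\ge e^{-4}$.

The vector $y=X/\Lambda$ has independent coordinates, uniform on the unit disc, and it is independent of $\Lambda$. Let $t$ be the representative of $(b+\mathrm ib')/q$ modulo $\mathbb Z[\mathrm i]$ in the centered unit square, and put $\hat u=t/\Lambda$. For a parameter $\theta=(\theta_0,\Omega)\in\mathbb R\times\mathbb R^{n\times n}$, define

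$$B_p\theta=(A\theta_0,0),\qquad c_p^\top\theta=\theta_0+h^{-2}\sum_{k,l}\Omega_{kl}\operatorname{Re}(y_k\bar y_l),\qquad x_p=(AF(\hat u),0)+\text{an independent draw from }\nu.$$

For LWE samples, take $\theta^*=(1,\mathbf s\mathbf s^\top)$ and $u=\mathbf s^\top y$. Then $f_p(\theta^*)=(AF(u),0)$. Since $|u|\le n^2$, the depth lies between $1$ and $1+N^j/2\le\kappa$, so $\theta^*\in\Theta$. Moreover,

$$t\equiv\Lambda u+e\pmod{\mathbb Z[\mathrm i]},\qquad|e|\le3n^2/q.\tag{14}$$

*Step 2: the simulation error.* Let $u^\circ$ be the value that $\hat u$ would take if $e=0$. The modulus $|t|$ is a distance to $\mathbb Z[\mathrm i]$, so $|F(\hat u)-F(u^\circ)|\le|e|/(nh)\le N^{-3}$. Replacing $\hat u$ by $u^\circ$ in all the measurements thus changes their joint law by $o(1)$ in total variation. After this replacement, the measurements are independent given $\mathbf s$ and the vectors $y$.

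We claim that, for every $u$ and for large $N$,

$$\mathbf E_\Lambda|F(u^\circ)-F(u)|\le Cn^2h^2\log N\le n^3h^2.\tag{15}$$

If $|u|<1/(8n)$, then $|\Lambda u|<1/4$ and $u^\circ=u$. Otherwise $F(u)\le(8nh)^2$, and $\Lambda u$ is uniform on an annulus with radii $\varrho$ and $2\varrho$, where $\varrho\ge1/8$. Modulo $\mathbb Z[\mathrm i]$, its density is at most $(4\varrho+1)^2/(3\pi\varrho^2)\le16$. Hence

$$\mathbf E_\Lambda F(u^\circ)\le16\int_{|t|\le1}\frac{dt}{1+|t|^2/(2nh)^2}\le Cn^2h^2\log N,$$

which proves (15).

Put $\varpi=An^3h^2=2N^{-v}n^{-2}$. The law of $x_p-f_p(\theta^*)$ is a mixture of translates of $\nu$ by $(g,0)$, with $|g|\le1$ and $\mathbf E|g|\le\varpi$. Its total variation distance from $\nu$ is at most $\varpi$. Its chi-square divergence from $\nu$ is $\mathbf E\,e^{gg'}-1\le2\varpi^2$, where $g'$ is an independent copy of $g$.

*Step 3: the full instance.* We build $G$ blocks of $m$ measurements. One of them, the *challenge block*, is produced from the input samples by Step 1.

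If $v=a_3$, take $G=1$ and $m=N$. Then $\varpi\le\zeta$. Since $\nu(\|\cdot\|>2)<0.1$, Assumptions A and B hold for large $N$.

If $v<a_3$, take $G=\lfloor(M-1)/n^2\rfloor$ and $m=\lfloor N/G\rfloor\sim n^2N^{2v}$. Each block has its own matrix $\Omega$, and all blocks share $\theta_0$. We generate the other $G-1$ blocks ourselves, with independent secrets, independent vectors $y$ and exactly Gaussian errors. The challenge block is placed at a uniformly random position. Any remaining measurements have $B_p=0$, $c_p^\top\theta=\theta_0$ and Gaussian errors. As $m\varpi^2\to0$, the chi-square bound lets us treat the errors of the challenge block as exactly Gaussian, at a cost $o(1)$ in total variation. The blocks are then independent and identically distributed, so the position of the challenge block is independent of the instance.

In both cases there are at most $M$ parameters. Run the estimator. Let $S$ be the set of indices of the challenge block at which the first coordinate of $f_p(\hat\theta)$ is at least $3A/8$. Declare "LWE" if $S$ is nonempty and at least half of its elements have $|\hat u|\le2h$. This test runs in polynomial time.

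*Step 4: LWE samples are accepted.* Call an index bad if $|f_p(\hat\theta)-f_p(\theta^*)|>A/8$. A bad index contributes at least $A^2/256$ to $NR(\hat\theta)$. Under the laws substituted in Steps 2 and 3, (6) bounds the expected fraction of bad indices in the challenge block by

$$CA^{-2}N^{j-2v-\delta+o(1)}=n^{18}N^{-j-\delta+o(1)}=o(N^{-j}).$$

Given $\mathbf s$, the law of $u$ is log-concave, rotation invariant and supported in the disc of radius $n^2$. Its density is radially nonincreasing, unless $u=0$ almost surely. Hence $\mathbf P(|u|\le h)\ge h^2/n^4=2N^{-j}$.

Since $mN^{-j}\to\infty$, with probability $1-o(1)$ the challenge block contains at least $mN^{-j}$ indices with $|u|\le h$ and only $o(mN^{-j})$ bad ones. An index with $|u|\le h$ that is not bad belongs to $S$. An element of $S$ that is not bad has $F(u)\ge1/4$, that is, $|u|\le\sqrt3h$. By (14), it then has $|\hat u|\le2h$. So the test accepts with probability $1-o(1)$.

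*Step 5: uniform samples are rejected.* Now the variables $\hat u$ are independent of one another and of the matrices, and $\mathbf P(|\hat u|\le2h)\le(9nh)^2$. The estimator sees $\hat u$ only through $x_p$. Since $0\le AF\le1$, Bayes' formula bounds the conditional probability of $\{|\hat u|\le2h\}$, given the input of the estimator, by $(9nh)^2e^{\|x_p\|+1}$.

With probability $1-o(1)$, all the $\|x_p\|$ are at most $1+2\sqrt{\log N}$. The bound is then $o(1)$ uniformly in $p$. By Markov's inequality, applied conditionally on the input, the position of the challenge block and $S$, the test accepts with probability $o(1)$.

Steps 4 and 5 contradict Assumption LWE. □
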